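# Faster Batch-Dynamic Maximal Matching in Clique Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how $k$ players, who share the vertices of an $n$-vertex graph and are joined by links of bandwidth $O(\beta\log n)$ bits, can maintain a maximal matching under batches of $\ell$ edge insertions and deletions. Li, Robinson, and Zhu (ITCS 2024) gave upper and lower bounds on the update time. Their bounds differ by a factor of roughly $\sqrt{\beta k}$ for an adaptive adversary and roughly $k$ for an oblivious one. We remove both polynomial gaps.

Against an adaptive adversary, and for any vertex partition, we obtain update time $O\big(\frac{\ell}{\beta k}+\log(\beta k)\big)$. Against an oblivious adversary, with a random vertex partition and $k\ge\log^2 n$, we obtain update time $O\big(\frac{\ell\log k\log n}{\beta k^2}+\log^2 n\big)$. Both bounds hold for each batch with high probability, without amortization. Where the known lower bounds apply, our bounds are optimal up to factors $O(\log n)$ and $O(\log^2 n)$, respectively. With high probability, both algorithms initialize in $O\big(\frac{n}{\beta k}+\log n\big)$ rounds, and each player uses a number of memory words linear in $n$ plus the size of its input.

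## 1 Introduction

When a large graph is stored on a cluster, the cost of reacting to a change is dominated by communication. In a fully connected cluster of $k$ machines, a single machine has about $k$ links, while the cluster has about $k^2$. An algorithm that reports every change to every machine is limited by the first number. We ask which of the two numbers governs the cost of maintaining a *maximal matching*, that is, a set of disjoint edges to which no further edge can be added. We work in the model of Li, Robinson, and Zhu [18].

**The $k$-Clique Message Passing Model.** There are players $P_1,\dots,P_k$ and a graph $G$ on the vertex set $V=[n]$, where $2\le k\le n$. A *word* consists of $\Theta(\log n)$ bits. In each synchronous round, every player computes locally, using private random bits, and sends up to $\beta\ge1$ words to each other player. Every vertex is *hosted* by one player, who knows the vertex's neighbors and their hosts.

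**Adversary and Input Assignment.** An *adaptive* adversary chooses the vertex partition and sees the states of all players before choosing each batch. It does not see future random bits. In [18] this partition must be balanced, which we do not require. An *oblivious* adversary fixes the initial graph and all batches in advance. Each vertex is then assigned to an independent, uniformly random player.

**Dynamic Changes, Initialization, and Output.** The *initialization time* is the number of rounds spent on the initial graph, which may be arbitrary. Each subsequent *batch* inserts or deletes at most $\ell$ edges, and each change is revealed to the hosts of its two endpoints. Before the next batch arrives, the players must restore a maximal matching. Every host outputs the matched edges at its own vertices.

**Update Time.** The *update time* is the number of rounds spent on one batch. Our algorithms are Las Vegas, so their output is always correct. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$.

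**Local Memory.** We write $m_P$ for the number of edges incident to the vertices of player $P$ just before or just after the current batch. As noted in [18], update time $O(\lceil \ell/\beta k\rceil)$ is easy if every player first learns and stores all $m$ edges, which takes on the order of $m/\beta k$ rounds. The aim is to avoid both of these costs.

### 1.1 Our Contributions

The algorithm of [18] initializes in $O(\lceil\frac{n}{\beta k}\rceil\log n)$ rounds and uses $O(n+\beta k+m_P)$ words at player $P$. The table compares its update times with ours. The results of [18] assume $k=\Omega(\log^4 n)$. Its lower bounds also assume $\ell\le n/2k$ and $k\le\sqrt n/\log n$, and its oblivious upper bound holds with probability $1-k^{-\Omega(1)}$.

| Adversary | Lower bound [18] | Upper bound [18] | This paper |
|---|---|---|---|
| adaptive | $\Omega\big(\frac{\ell}{\beta k\log n}\big)$ | $O\big(\lceil\frac{\ell}{\sqrt{\beta k}}\rceil\log(\beta k)\big)$ | $O\big(\frac{\ell}{\beta k}+\log(\beta k)\big)$ |
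| oblivious | $\Omega\big(\frac{\ell\log k}{\beta k^2\log n}\big)$ | $O\big(\lceil\frac{\ell}{\beta k}\rceil\log(\beta k)\big)$ | $O\big(\frac{\ell\log k\log n}{\beta k^2}+\log^2n\big)$ for $k\ge\log^2n$ |

**Theorem 1.** *For every vertex partition, there is a Las Vegas algorithm that maintains a maximal matching against an adaptive adversary, using $O(n+m_P)$ words at each player $P$. Its initialization time is $O(\frac{n}{\beta k}+\log n)$ w.h.p. Each batch of at most $\ell$ updates takes, w.h.p.,*
$$O\Big(\frac{\min\{\ell,n\}}{\beta k}+\log\min\{\beta k,n\}\Big)\ \text{rounds.}$$

This bound is never asymptotically worse than either upper bound of [18]. For $\ell\ge\beta k\log(\beta k)$, it improves the adaptive bound by a factor $\Omega(\sqrt{\beta k}\log(\beta k))$.

In a wide range it is also tight. The adaptive lower bound of [18, Section 2.2] forces one player to learn $\Omega(\ell\log\frac{n}{3k\ell})$ bits. For $\ell\le n^{1-\varepsilon}/k$ with constant $\varepsilon>0$, this takes $\Omega(\ell/\beta k)$ rounds. So, under the assumptions of that lower bound, the optimal update time is $\Theta(\ell/\beta k)$ whenever $\beta k\log(\beta k)\le\ell\le n^{1-\varepsilon}/k$.

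Our main result shows that, against an oblivious adversary, the bandwidth of all $\Theta(k^2)$ links can be used.

**Theorem 2.** *Suppose that $k\ge\log^2n$ and that the vertices are partitioned at random. There is a Las Vegas algorithm that maintains a maximal matching against an oblivious adversary and has initialization time $O(\frac{n}{\beta k}+\log n)$ w.h.p. Each batch of at most $\ell$ updates takes, w.h.p.,*
$$O\Big(\frac{\ell\log k\log n}{\beta k^2}+\log^2n\Big)\ \text{rounds.}$$
*During the initialization and during each batch, w.h.p. every player $P$ uses $O(n+m_P)$ words.*

Thus $\beta k^2$ updates are processed in $O(\log^2n)$ rounds, where the bound of [18] is $O(k\log(\beta k))$. For $\ell\ge\beta k^2\log n$ the improvement is a factor $\Omega(k/\log n)$. Neither algorithm needs shared randomness or knowledge of $\ell$, and the guarantee for a batch does not depend on how many batches preceded it.

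We do not show that the additive terms, or the logarithmic factors in Theorem 2, are necessary. For instance, in the congested clique ($k=n$, one vertex per player), recomputing the matching takes only $O(\log\log n)$ rounds [3].

### 1.2 Related Work

To our knowledge, the bounds of [18] were the best known for this problem. Robinson and Zhu [21] later studied $2/3$-approximate matchings in the same model, and handle batches of insertions in $\tilde O(\ell/\sqrt{\beta k})$ rounds. With a random partition and $\beta=1$, the model is the $k$-machine model of Klauck et al. [15], in which Gilbert and Li [13] maintain minimum spanning trees. There, a static maximal matching can be found in $\tilde O(m/k^2+1)$ rounds [1], and in $\tilde O(n/k^2+1)$ rounds if the graph is nearly regular [16].

For shared memory, Ghaffari and Trygub [12] and Blelloch and Brady [5] maintain a maximal matching with polylogarithmic and constant amortized work per update, respectively. Such bounds do not control individual batches, and they charge for every edge of the initial graph. A simulation of these algorithms therefore does not yield Theorem 2.

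For Theorem 1, we follow Nowicki and Onak [20] in viewing an update as a matching problem on a graph with a small vertex cover. Our first phase adapts the local pairing that [18] uses for vertices of high free degree. The second uses random proposals in the style of Israeli and Itai [14] and Dobzinski, Nisan, and Oren [11]. The saving comes from running each iteration with $O(1)$ bits per player and cover vertex.

Theorem 2 maintains the random greedy matching. Censor-Hillel, Haramaty, and Karnin [9] used random greedy orders for dynamic distributed algorithms. Behnezhad et al. [2] and Chechik and Zhang [10] obtained fast sequential algorithms by balancing the probability of affecting an early part of the order against the degree of the residual graph. We use the same balance. Splitting the order into ranges also appears in [4], and in the batch-dynamic independent set algorithm of [6]. The facts in Section 3.2 are standard in this literature (see [2, 7, 19]), and our repair procedure is a parallel form of the vacancy chains known from stable matching [8]. What we add is a way to combine these ideas so that the communication of a whole batch is bounded w.h.p. and spread evenly over the links, while the initialization time stays independent of $m$.

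## 2 An Algorithm for the Adaptive Adversary

In this section we prove Theorem 1. Both of our algorithms use the following primitive from [18].

**Lemma 2.1 (Spreading).** *Any $N$ one-word tokens, located at arbitrary players, can be made known to all players in $O(1+N/\beta k)$ rounds.*

*Proof.* The players exchange their token counts and number the tokens so that each player holds an interval. Token $j$ is sent to player $1+(j\bmod k)$, who forwards it to everyone. In each of these two steps, a link carries at most $\lceil N/k\rceil$ tokens in each direction. ∎

### 2.1 High-level Overview

Initialization and updates both reduce to the following task.

**Lemma 2.2.** *Suppose that all players know sets $S\subseteq U\subseteq V$ such that every edge of $G[U]$ has an endpoint in $S$, and let $s=|S|$. There is a Las Vegas algorithm by which all players learn a maximal matching of $G[U]$. It takes $O(s/\beta k+\log\min\{\beta k,n\})$ rounds w.h.p. and uses $O(n+m_P)$ words at each player $P$.*

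Write $B=\beta k$. If $B>2n$, we use only $\lceil n/k\rceil$ words per link, so that $n\le B\le2n$. Since $s\le n$, it suffices to prove the bound $O(s/B+\log B)$ for $2\le B\le2n$. Note that a matching of $G[U]$ has at most $s$ edges.

Large covers are easy. In the *sequential procedure*, the players take turns. Each one greedily extends the current matching by edges of $G[U]$ at its own vertices and spreads the added edges. The result is maximal, and the total time is $O(k+s/B)$. This is $O(s/B)$ if $s\ge Bk$, so from now on we assume $s<Bk\le B^2$.

For smaller covers, we use the fact that everyone knows $S$, so subsets of $S$ can be sent as bit vectors. Split $S$ in a fixed way into $k$ blocks of size at most $\lceil s/k\rceil$, and let $P_j$ coordinate block $j$.

In a *poll*, each player lists a subset of $S$ and sends every coordinator the corresponding part of its bit vector. The coordinator *awards* each listed vertex of its block to the first player that listed it. It then returns two bit vectors to each player: the vertices listed by anyone, and the vertices awarded to that player. A poll thus consists of two communication steps with $O(\lceil s/k\rceil)$ bits per link.

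Phase 1 shrinks the graph to size $B^{O(1)}$ with one poll, and Phase 2 finishes with $O(\log B)$ polls. The matched edges themselves are transmitted only once, at the end.

### 2.2 Phase 1

Each player $P$ computes a maximal matching $N_P$ of the bipartite graph between $S$ and its own vertices in $U\setminus S$. It lists the $S$-endpoints of $N_P$ in a poll, and keeps those edges whose $S$-endpoint it is awarded. The kept edges form a matching. Let $U_1$ be the set of vertices that are still unmatched and that lie in $S$ or are covered by some $N_P$.

**Lemma 2.3.** *Every edge of $G[U]$ with two unmatched endpoints lies in $G[U_1]$. Each player hosts at most $2s$ vertices of $U_1$.*

*Proof.* Such an edge $\{u,v\}$ has an endpoint $v\in S$. Since $v$ is unmatched, nobody listed it. If $u\notin S$ and $P$ hosts $u$, then the maximality of $N_P$ implies that $N_P$ covers $u$. The second claim holds because $|N_P|\le s$. ∎

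### 2.3 Phase 2

Call a vertex of $U_1$ *live* while it is unmatched. All players know which vertices of $S$ are live. Hence the host of a live vertex $u$ knows the live neighbors of $u$ in $S$. We call them the *candidates* of $u$ and denote their number by $f(u)$. An iteration has four steps.

1. Each live vertex of $S$ becomes a *receiver* with probability $1/2$. A poll announces the receivers.
2. Each live vertex $u$ with $f(u)>0$ picks a uniformly random candidate as its *target*. If the target is a receiver and $u$ is not, then $u$ makes an *offer* to it. This step needs no communication.
3. In a poll, each player lists the receivers to which its vertices made offers. The player that is awarded $v$ matches $v$ with one of its vertices that made an offer to $v$.
4. A final poll announces all newly matched vertices of $S$.

All random choices are independent. A non-receiver makes at most one offer and a receiver is awarded at most once, so the new edges form a matching. Let $\Phi=\sum_{u\text{ live}}f(u)$. By Lemma 2.3, the matching built so far is maximal in $G[U]$ exactly when $\Phi=0$.

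**Lemma 2.4.** *An iteration decreases $\Phi$ by at least $\Phi/20$ in expectation.*

*Proof.* For a live $v\in S$, let $w(v)=\sum_u1/f(u)$, where $u$ ranges over the live neighbors of $v$. Call $v$ *heavy* if $w(v)\ge1/2$. Given that $v$ is a receiver, its live neighbors $u$ make offers to it independently, each with probability at least $1/(2f(u))$. Every receiver with an offer is matched. So a heavy vertex is matched with probability at least $\frac12(1-e^{-1/4})>\frac1{10}$.

Fix a live $u$ with $f(u)>0$. If at least half of its candidates are heavy, then its contribution to $\Phi$ drops by at least $f(u)/20$ in expectation.

Otherwise, with probability at least $1/2$, the target $v$ of $u$ is not heavy. Given such a target, consider three independent events: $u$ is not a receiver, $v$ is a receiver, and no other vertex targets $v$. The first two have probability at least $1/2$ each, and the third has probability at least $1-w(v)>1/2$. If all three occur, then $u$ is matched. So the contribution of $u$ drops by at least $f(u)/16$ in expectation. Summing over $u$ proves the lemma. ∎

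*Proof of Lemma 2.2.* After Phase 1 we have $\Phi\le2s^2k\le B^6$. A *trial* consists of $I=\lceil140\ln B\rceil$ iterations. At its end, $\mathbf E[\Phi]\le B^6e^{-I/20}\le1/B$, so it fails to reach $\Phi=0$ with probability at most $1/B$.

We run $R=\lceil c\log n/\log B\rceil$ independent trials side by side, all starting from the outcome of Phase 1. All of them fail with probability at most $n^{-c}$. Since $B\le2n$, we have $IR=O(\log n)$. Packing the bit vectors of the trials together, the number of rounds is
$$O\Big(I\cdot\Big(1+\frac{R\lceil s/k\rceil}{\beta\log n}\Big)\Big)=O\Big(\log B+\frac sB\Big).$$

Each player then sends everyone $R$ bits that say in which trials its own vertices contribute nothing to $\Phi$. The players adopt the first successful trial and spread its edges together with those of Phase 1, in $O(1+s/B)$ rounds. If no trial succeeded, they run the sequential procedure instead.

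For each trial, a player stores $O(s+k)$ bits of poll data, and $O(1)$ indices into $S$ for each of its at most $2s$ vertices in $U_1$. An index has $O(\log B)$ bits. All trials together therefore need $O(R(s+k)\log B)=O(n\log n)$ bits. ∎

### 2.4 Completing the Proof of Theorem 1

Every player stores the entire matching $M$. To initialize, we apply Lemma 2.2 with $S=U=V$.

After a batch, the hosts spread one token for each endpoint of an updated edge. The token also says whether the matched edge of that vertex was deleted. There are at most $\min\{2\ell,n\}$ tokens. Every player removes the deleted edges from $M$. It then computes the set $U$ of unmatched vertices, and the set $S$ of those vertices in $U$ for which a token was spread.

Consider an edge between two vertices of $U\setminus S$. It was present before the batch, and both of its endpoints were unmatched then, which contradicts maximality. Hence $S$ covers all edges inside $U$. We apply Lemma 2.2 with $s\le\min\{2\ell,n\}$ and add its output to $M$, which restores maximality.

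The random bits are drawn after the batch is fixed, so the time bound holds against an adaptive adversary. No step depends on how the vertices are partitioned. ∎

## 3 An Algorithm for the Oblivious Adversary

In this section we prove Theorem 2. If $n/\beta k<\log^2n$, then the algorithm of Theorem 1 already has update time $O(\log^2n)$ and meets all other requirements. We may therefore assume
$$k\ge\log^2n\qquad\text{and}\qquad \frac{n}{\beta k}\ge\log^2n.\tag{1}$$
We use the following Chernoff bound. If $X$ is a sum of independent variables with values in $[0,\delta]$, then
$$\Pr[X\ge t]\le2^{-t/\delta}\quad\text{for all }t\ge6\,\mathbf E[X].\tag{2}$$

We describe most of the algorithm in terms of vertices, whose actions are carried out by their hosts. An *exchange* is a set of messages of $O(1)$ words, each sent by a vertex to a neighbor in the graph before or after the batch. Its *volume* is the number of messages. Its *load* is the largest number of messages sent or received by one vertex.

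We deliver exchanges with Lenzen's routing theorem [17, Theorem 3.7 and Section 5]. It concerns a clique of $k$ nodes with bandwidth $O(\log k)$ bits, in which each node is the source and the destination of at most $k$ messages of $O(\log k)$ bits. It states that these messages can be delivered deterministically in $O(1)$ rounds, using $O(k\log k)$ bits of memory per node. The next lemma is similar in spirit to the conversion theorem of [15].

**Lemma 3.1.** *There is a deterministic procedure that delivers any exchange. If the exchange has volume at most $\mu$ and load at most $\delta$, and is fixed independently of the partition, then w.h.p. the procedure takes*
$$O\Big(1+\frac{\mu}{\beta k^2}+\frac{\delta\log n}{\beta k}\Big)$$
*rounds and uses $O(k+\mu/k+\delta\log n)$ words per player.*

*Proof.* For a fixed player, add up the numbers of messages sent and received by its vertices. This is a sum of independent variables in $[0,\delta]$, one per vertex, with mean at most $2\mu/k$. By (2), the maximum $X$ of these sums over all players is $O(\mu/k+\delta\log n)$ w.h.p.

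The players compute $X$ in two rounds by exchanging counts, and set $y=\lceil X/k\rceil$. Each player groups its messages for each destination player into packets of exactly $y$ messages. The fewer than $y$ leftover messages per destination are sent directly.

Each player is now the source and the destination of at most $k$ packets. Cut every packet into $O(y\log n/\log k)$ pieces of $O(\log k)$ bits, and run one instance of Lenzen's algorithm for each piece index, all in parallel. This takes $O(1)$ steps with $O(y)$ words per link, hence $O(1+X/\beta k)$ rounds. It uses $O(yk)=O(X+k)$ words per player. ∎

### 3.1 High-level Overview

We maintain the greedy matching for a random order of the edges. Consider the vertices that are still unmatched after a $p$-fraction of the order. They induce a graph of degree $O(\log n/p)$, and a batch changes this vertex set in only $O(\ell p+\log n)$ places.

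For $p$ below roughly $\log n/k$, there are so few changes that we can report them to all players. For larger $p$, a changed vertex informs only its neighbors in the induced graph. This costs $O((\ell+k)\log n)$ messages in total and $O(k)$ messages per vertex, and the random partition spreads these evenly over the network.

We keep this information for all $p$ that are powers of two. Between consecutive values of $p$, the relevant edges form a graph of degree $O(\log n)$, in which we repair the matching locally.

### 3.2 The Random Greedy Matching

Let $L=\lceil\log_2n\rceil$ and $\tau=\lceil a\log_2n\rceil$, where $a$ is a sufficiently large constant. For $0\le i\le L$, put
$$p_i=2^{i-L}\qquad\text{and}\qquad d_i=\tau/p_i.$$

The *owner* of an edge is its endpoint with the smaller ID. When an edge appears, initially or by insertion, its owner privately draws a fresh *label*, which stays fixed until the edge is deleted. The label has two independent parts:

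- a *level* in $[L]$, which is at most $i$ with probability $p_i$ for each $i\in[L]$;
- a *priority*, which is uniform in $[2^\tau]$.

We order the edges by level, then by priority, then by the IDs of their endpoints, and write $\prec$ for this order. The *greedy matching* is obtained by scanning the edges in this order and taking each edge whose endpoints are both unmatched. It is maximal.

Let $F_i$ be the set of vertices that are unmatched after the scan of all edges of level at most $i$, and let $G_i=G[F_i]$. In particular, $F_0=V$ and $G_0=G$. For $i\ge1$, let $H_i$ be the graph on $F_{i-1}$ formed by the level-$i$ edges of $G_{i-1}$, and let $M_i$ be its greedy matching. Then $F_i=F_{i-1}\setminus V(M_i)$, and the greedy matching of $G$ is $M_1\cup\dots\cup M_L$.

The *depth* of an edge $e$ in a graph is the largest length $j$ of a sequence $e_1\prec\dots\prec e_j=e$ in which consecutive edges share an endpoint. The depth of the graph is the largest depth of its edges.

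**Lemma 3.2.** *For a fixed graph $G$, w.h.p. the following hold for all $i$:*

*(a) $G_i$ has maximum degree at most $d_i$;*

*(b) $H_i$ has maximum degree at most $12\tau$;*

*(c) $H_i$ has depth at most $144\tau$.*

*Proof.* (a) The case $i=0$ holds because $d_0\ge n$. Fix $i\ge1$ and a vertex $v$. Let $F^*$ be the set defined like $F_i$, but for the graph $G-v$. It is independent of the labels of the edges at $v$.

If $v\in F_i$, then the scan rejected every edge at $v$ of level at most $i$. Removing rejected edges does not affect the scan, so $F_i=F^*\cup\{v\}$. Moreover, no edge of level at most $i$ has both endpoints in $F_i$. So $v$ can violate (a) only if it has more than $d_i$ edges to $F^*$ and all of them have level above $i$. This has probability at most $(1-p_i)^{d_i}\le e^{-\tau}$.

(b) Condition on the set of edges of level below $i$ and on their labels. This fixes $G_{i-1}$, and we may assume that it satisfies (a). Its edges have level $i$ independently, each with probability at most $p_i$. So a vertex has expected degree at most $p_id_{i-1}=2\tau$ in $H_i$. By (2), its degree exceeds $12\tau$ with probability at most $2^{-12\tau}$.

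(c) Condition also on which edges have level $i$. This fixes $H_i$, and we may assume that it satisfies (b). The priorities of its edges are still independent and uniform, and they are distinct except with probability $n^42^{-\tau}$.

Let $D=144\tau$. There are at most $n^2(24\tau)^D$ sequences of $D$ distinct edges in which consecutive edges share an endpoint. Each has strictly increasing priorities with probability at most $1/D!\le(e/D)^D$. So the probability that any of them is increasing is at most $n^22^{-D}$.

A union bound over all vertices and levels completes the proof. ∎

Now consider a batch that turns $G$ into $G'$. Primed symbols refer to $G'$. An edge is *updated* if it lies in exactly one of the two graphs. Since the adversary is oblivious, the labels of the edges of $G\cup G'$ are independent of each other and of the partition. Let $b_i$ be the number of updated edges of level at most $i$.

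**Lemma 3.3.** *For all $i$, we have $|F_i\triangle F_i'|\le2b_i$. Moreover, w.h.p. $b_i\le6\ell p_i+\tau$ for all $i$.*

*Proof.* Run the two scans together over the edges of $G\cup G'$. Let $Z$ and $Z'$ be their current sets of unmatched vertices, which are initially equal. An updated edge increases $|Z\triangle Z'|$ by at most two.

A common edge that is taken by both scans, or by neither, leaves $Z\triangle Z'$ unchanged. If it is taken by only one scan, then one of its endpoints was unmatched in that scan and matched in the other. This endpoint leaves $Z\triangle Z'$, and only the other endpoint can enter. So common edges never increase $|Z\triangle Z'|$.

The second claim follows from (2), since $\mathbf E[b_i]\le\ell p_i$. ∎

### 3.3 Repairing One Level

Let $H$ and $H'$ be graphs whose edges are ordered by $\prec$, and let $W$ be a vertex set with $H-W=H'-W$. We assume that each vertex knows:

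- whether it belongs to $W$, and whether it belongs to $H'$;
- its edges in $H'$, with their labels;
- its edge in the greedy matching of $H$, if it has one.

The procedure $\mathsf{Repair}(H,H',W)$ computes the greedy matching of $H'$.

Given a matching $N$ of $H'$, call an edge $e$ of $H'$ *blocking* if no edge $g\in N$ with $g\preceq e$ shares an endpoint with $e$. In particular, edges of $N$ are not blocking. If there is no blocking edge, then an edge belongs to $N$ exactly when no earlier edge of $N$ touches it. In that case $N$ is the greedy matching.

The procedure keeps a matching $N$ and a set of *active* vertices, each with a *pointer* to one of its edges in $H'$. Initially, $N$ is the greedy matching of $H$ without the edges that touch $W$. Every non-isolated vertex of $H'$ that lies in $W$ or has just lost its partner becomes active and points to its first edge. While some vertex is active, we repeat the following iteration.

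1. **Propose.** Each active vertex proposes the edge at its pointer.
2. **Select.** Each vertex incident to a proposed edge, whether active or not, selects the first such edge. An edge is *examined* if both endpoints select it. The examined edges are disjoint.
3. **Resolve.** All examined edges $e$ are handled simultaneously.
   - If $e$ is not blocking, each vertex that proposed it moves its pointer to its next edge, or becomes inactive if there is none.
   - If $e$ is blocking, it is added to $N$ and its endpoints become inactive. The old edges of $N$ that touch $e$ are removed.
4. **Activate.** A vertex that lost its matched edge $g$ and did not gain a new one becomes active, with its pointer at $g$.

**Lemma 3.4.** *Suppose that $H'$ has depth at most $D$ and maximum degree at most $d$, where $D,d\ge1$. Then $\mathsf{Repair}$ ends after at most $D$ iterations with the greedy matching of $H'$. It uses $O(D)$ exchanges, each of volume $O(|W|)$ and load $O(d)$.*

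*Proof.* We show by induction that the following hold at the start of iteration $t$:

(i) there are at most $2|W|$ active vertices, and they are unmatched;

(ii) every blocking edge $f$ has an active endpoint whose pointer is $\preceq f$;

(iii) every pointer is at an edge of depth at least $t$.

For $t=1$, (i) and (iii) are clear. For (ii), all pointers are at first edges, so it suffices to consider an edge with no active endpoint. Such an edge lies in $H-W$, and its endpoints have kept their edges from the greedy matching of $H$. Hence it is not blocking.

For the inductive step, note that only blocking edges are added. Thus an added edge precedes every old edge of $N$ that it touches.

*Property (i).* Each added edge has a proposer, which was active and therefore unmatched. So adding the edge removes at most one old edge and activates at most one vertex, while its proposer becomes inactive. Vertices that become matched are deactivated, and only unmatched vertices are activated.

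*Property (ii).* Let $f$ be blocking after the iteration. Suppose first that $f$ was also blocking before it. Let $x$ be an active endpoint of $f$ with pointer $e\preceq f$. The edge selected by $x$ is $\preceq e$. It was not added, because otherwise $f$ would no longer be blocking. So either $x$ stays active with the same pointer, or $e$ was examined and was not blocking. In the latter case $e\prec f$, so the next edge of $x$ exists and is $\preceq f$.

Suppose next that $f$ was not blocking before. Then some $g\in N$ with $g\preceq f$ shared an endpoint $x$ with $f$, and $g$ has been removed. The vertex $x$ gained no new edge, since such an edge would precede $g$ and keep $f$ from being blocking. So $x$ is now active with pointer $g\preceq f$.

*Property (iii).* After the iteration, a pointer is of one of three kinds.

- It stayed at an edge that was not examined. Then an endpoint of that edge selected an earlier proposed edge.
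- It advanced from a proposed edge to a later edge at the same vertex.
- It was placed at a removed edge, which touches an earlier edge that was proposed and added.

In each case, the pointer is at an edge that touches an earlier proposed edge. That proposed edge has depth at least $t$, so the pointer is at depth at least $t+1$.

By (iii), no vertex is active after $D$ iterations. By (ii), there is then no blocking edge, so $N$ is the greedy matching.

The setup needs one exchange, in which the vertices of $W$ notify their former partners. Each iteration needs three exchanges: proposals, selections, and notices to displaced partners. When a vertex selects $e$, it also says whether it has an edge $g\preceq e$ in $N$, so both endpoints of an examined edge learn whether it is blocking. By (i), each exchange has volume $O(|W|)$. Each edge carries $O(1)$ messages, so the load is $O(d)$. ∎

The players test for termination with one extra round per iteration.

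### 3.4 Edge Insertions and Deletions

Call level $i$ *dense* if $d_{i-1}>k$, and *sparse* otherwise. In addition to the labels known to the owners, the algorithm maintains the following information between batches.

**Invariant 1.** *For every $i\in[L]$:*

*(a) each vertex knows whether it lies in $F_i$, and knows its edge in $M_i$ if it has one;*

*(b) both endpoints of every edge of $H_i$ know its label;*

*(c) each vertex of $F_i$ knows its neighbors in $G_i$;*

*(d) if level $i$ is dense, then all players know $F_i$.*

After a batch, we process the levels $i=1,\dots,L$ in order, keeping the old information until the end. When level $i$ begins, each vertex knows whether it lies in $F'_{i-1}$ and, if so, knows its neighbors in $G'_{i-1}$. For $i=1$, this is part of the input. Define
$$W_i=(F_{i-1}\triangle F'_{i-1})\ \cup\ \{\text{owners of updated edges of level }i\}.$$
Each vertex knows whether it lies in $W_i$. By construction, $H_i-W_i=H'_i-W_i$. Lemma 3.3 gives
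$$|W_i|\le2b_{i-1}+(b_i-b_{i-1})\le2b_i.\tag{3}$$
Level $i$ is processed in three steps.

1. **Labeling Step.** The owner of each edge in $E(H'_i)\setminus E(H_i)$ sends the label to the other endpoint.
2. **Repair Step.** We run $\mathsf{Repair}(H_i,H'_i,W_i)$.
3. **Notification Step.** If level $i$ is dense, the players spread the set $F_i\triangle F'_i$. If it is sparse, we apply two rules.
   - **(N1)** Each vertex of $F_i\setminus F'_i$ tells its neighbors in $G_i$ that it has left.
   - **(N2)** Consider each edge of $G'_{i-1}$ that was just inserted or has an endpoint in $F'_i\setminus F_i$. Its endpoints tell each other, by a request and a reply, whether they lie in $F'_i$.

**Lemma 3.5.** *For every choice of labels and partition, the update restores Invariant 1.*

*Proof.* We use induction on $i$. An owner knows the levels of its edges and its neighbors in $G_{i-1}$ and $G'_{i-1}$, so it can carry out the labeling step. Afterwards, each vertex knows its edges in $H'_i$ and their labels. These are the newly announced edges, together with its edges of $H_i$ that still lie in $G'_{i-1}$. This gives (b), and Lemma 3.4 then gives (a).

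At a dense level, all players obtain $F'_i$ from $F_i$ and $F_i\triangle F'_i$. This gives (d), and hence (c).

At a sparse level, let $u\in F'_i$, and let $v$ be a neighbor of $u$ in $G'_{i-1}$. We must show that $u$ learns whether $v\in F'_i$. If (N2) applies to $\{u,v\}$, then $u$ is told directly. Otherwise, $\{u,v\}$ is an edge of $G$, we have $u\in F_i$, and $v\notin F'_i\setminus F_i$. So $v\in F'_i$ holds exactly when $v$ was a neighbor of $u$ in $G_i$ and sent no message under (N1). Since $G'_i\subseteq G'_{i-1}$, this proves (c). ∎

**Lemma 3.6.** *A batch of at most $\ell$ updates takes $O\big(\frac{\ell\log k\log n}{\beta k^2}+\log^2n\big)$ rounds w.h.p. Moreover, w.h.p. all of its exchanges have load $O(k)$.*

*Proof.* W.h.p., the bounds of Lemma 3.2 hold for both $G$ and $G'$, and the bound on $b_i$ in Lemma 3.3 holds. Fix labels with these properties.

All exchanges are determined by $G$, $G'$, and the labels, while the partition is still uniformly random. We may therefore apply Lemma 3.1 to each of the $O(\log^2n)$ exchanges and take a union bound. By (1), both $\tau\log n$ and $\tau L$ are $O(k)$.

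*Labeling and repair steps.* Every edge of $E(H'_i)\setminus E(H_i)$ touches $W_i$. By (3), the labeling step thus has volume $O(b_i\tau)$ and load $O(\tau)$. The repair step has $O(\tau)$ exchanges of volume $O(b_i)$ and load $O(\tau)$. Together, the two steps take $O(\tau(1+b_i/\beta k^2))$ rounds at level $i$. Since $\sum_ib_i\le12\ell+\tau L=O(\ell+k)$, their total over all levels is
$$O\Big(\log^2n+\frac{\ell\log n}{\beta k^2}\Big).$$

*Notification at dense levels.* Here $p_i=2\tau/d_{i-1}<2\tau/k$, so the values $p_i$ of the dense levels sum to less than $4\tau/k$. By Lemmas 2.1 and 3.3, the total time is
$$\sum_{i\text{ dense}}O\Big(1+\frac{\ell p_i+\tau}{\beta k}\Big)=O\Big(\log n+\frac{\ell\log n}{\beta k^2}\Big).$$

*Notification at sparse levels.* Here $2\tau\le d_{i-1}\le k$, so there are $O(\log k)$ sparse levels. Each uses three exchanges, along edges of $G_i$ or $G'_{i-1}$. Their load is $O(d_{i-1})=O(k)$, and their volume is
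$$O(b_id_{i-1}+\ell)=O\big((\ell p_i+\tau)d_{i-1}+\ell\big)=O\big((\ell+k)\tau\big).$$
By Lemma 3.1, a sparse level takes $O(\frac{\ell\log n}{\beta k^2}+\log n)$ rounds. Multiplying by $O(\log k)$ and adding the other two contributions proves the lemma. ∎

### 3.5 Initialization

The owners draw the labels of the initial edges locally. We then build the levels in order, maintaining that all players know $F_{i-1}$ when level $i$ begins. At level $i$, the owners send the labels of the edges of $H_i$ to the other endpoints. We compute $M_i$ by running $\mathsf{Repair}(\emptyset,H_i,F_{i-1})$, where $\emptyset$ is the graph with no vertices. Finally, the players spread $F_{i-1}\setminus F_i$, whether the level is dense or sparse.

**Lemma 3.7.** *The initialization establishes Invariant 1. W.h.p., it takes $O(n/\beta k)$ rounds and all of its exchanges have load $O(k)$.*

*Proof.* The first two steps at each level give parts (a) and (b) of the invariant. Parts (c) and (d) hold because all players learn every $F_i$.

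Fix labels that satisfy Lemma 3.2. At each level, sending the labels is one exchange of volume $O(n\tau)$, and $\mathsf{Repair}$ uses $O(\tau)$ exchanges of volume $O(n)$. All of these have load $O(\tau)$. By Lemma 3.1, over all levels they take
$$O\Big(\log^2n+\frac{n\log^2n}{\beta k^2}\Big)$$
rounds w.h.p. The sets $F_{i-1}\setminus F_i$ are disjoint, so spreading them takes $O(L+n/\beta k)$ rounds in total. By (1), both bounds are $O(n/\beta k)$. ∎

### 3.6 Completing the Proof of Theorem 2

By Lemmas 3.5 and 3.7, Invariant 1 always holds between batches. The players therefore output the greedy matching of the current graph, which is maximal.

Lemmas 3.6 and 3.7 give the time bounds. The information in Invariant 1 is determined by the current graph and its labels. Hence Lemma 3.6 applies to every batch, regardless of the number of earlier batches.

It remains to bound the memory. The sets $F_i$ are nested, and so are the graphs $G_i$. A player can thus represent its knowledge with $O(1)$ words per vertex of $V$ and $O(1)$ words per incident edge. For an edge, it stores the label, if known, and the largest $i$ for which the edge lies in $G_i$. Keeping both the old and the new information during an update doubles this amount.

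Each use of Spreading involves at most $n$ tokens. W.h.p., every exchange has load $O(k)$ and hence volume $O(nk)$. By Lemma 3.1 and (1), delivering it needs $O(n+k\log n)=O(n)$ words per player. So w.h.p. every player $P$ uses $O(n+m_P)$ words. ∎
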